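\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A Bias--Variance Proof of the Leaf Criterion\\
for Linear and Nonlinear Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordering-based causal discovery needs a way to recognize a leaf from the
observational distribution. Xu, Li, Liu and Gui showed that, in a Gaussian
additive noise model with non-decreasing noise variances or non-weak causal
effects, the largest diagonal entry of the expected Hessian of the log-density
belongs to a leaf. This paper proves their theorem without computing the score
or the Hessian. Shifting one variable adds a bias to each residual, and the
identity $\E(\epsilon+b)^2=\sigma^2+b^2$ gives the expected diagonal directly.
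One comparison with the last node of the ordering then covers both conditions.
The proof also accounts for ties, which the original statement does not
address.
\end{abstract}

\section{Introduction}

A causal ordering can be learned by finding a leaf of the causal graph,
removing it, and repeating. The CaPS method of Xu et al.~\cite{caps} finds a
leaf by maximizing the diagonal of the expected Hessian of the log-density.
Their main result, Theorem~1 of~\cite{caps}, justifies this rule for linear,
nonlinear and mixed relations under either of two conditions.

Their proof differentiates first and averages afterwards. It expands the score
over the children of a node, differentiates that expansion, and then shows that
the resulting second derivatives of the causal functions drop out in
expectation. Leaves are finally compared with non-leaves by a separate chain of
inequalities for each condition.

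This paper averages first. The negative log-density is a weighted sum of
squared residuals, and shifting a variable raises each mean squared residual by
a squared bias. Shifting a leaf biases only its own residual, whereas shifting
a non-leaf also biases those of its children. The criterion picks the variable
that is cheapest to shift.

\medskip
\noindent\textbf{Contributions.} 1) The theorem is proved under both of its
conditions from one bias--variance identity and one comparison. 2) No moment
condition is needed beyond the existence of the expectations in the statement.
3) A non-leaf can tie for the maximum only in a boundary case, and an example
shows that no rule can identify a leaf throughout that case.

\section{Related Work}

\noindent\textbf{Leaf criteria for SEMs.} For linear models, Ghoshal and
Honorio~\cite{listen} find a leaf from the smallest diagonal entry of the
precision matrix. For nonlinear Gaussian models, Rolland et al.~\cite{score}
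expand the score and use the variance of the diagonal of its Jacobian. Xu et
al.~\cite{caps} use the mean of that diagonal instead. The criterion, its two
conditions and Eq.~\ref{eq:info} below are theirs, and theirs is the only
earlier proof of the full statement that I know. Wu and Xie~\cite{ssts} give
the same identity and criterion for equal variances.

\medskip
\noindent\textbf{Fisher information.} Montagna et al.~\cite{scoresort} select
the node whose score has the least variance. Under integration-by-parts
conditions, this Fisher statistic gives the same ranking as CaPS, as noted by
Kang et al.~\cite{fics}. The idea used here is classical in statistics: Fisher
information is the curvature of the Kullback--Leibler divergence~\cite{kl}, and
for Gaussian regression it equals the Gauss--Newton matrix (see~\cite{martens}).
This paper applies that idea to one structural equation at a time. None of
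these results is invoked in the proof.

\section{Preliminaries}

\subsection{Structural Equation Model}

Let $\mathcal G$ be a directed acyclic graph on $x_1,\dots,x_d$. The model
of~\cite{caps} is
\begin{equation}
x_i=f_i(x)+\epsilon_i,\qquad
\epsilon_i\sim\mathcal N(0,\sigma_i^2)\ \text{independent},\qquad \sigma_i>0,
\end{equation}
where $f_i$ is twice differentiable and depends only on the parents of $x_i$.
The density $p$ is the product of the Gaussian conditionals, so
\begin{equation}\label{eq:logp}
-2\log p(x)=\sum_{i=1}^d\frac{(x_i-f_i(x))^2}{\sigma_i^2}+\text{const}.
\end{equation}
Let $s=\nabla\log p$ be the score, let $\partial_j=\partial/\partial x_j$, and
let $ch(j)$ index the children of $x_j$. Define
\[
I_j=-\E[\partial_j s_j(x)],\qquad
C_j=\sum_{i\in ch(j)}\frac{\E[(\partial_jf_i(x))^2]}{\sigma_i^2}.
\]
The criterion presupposes that each $I_j$ exists. Infinite values are allowed.

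The graph in~\cite{caps} is faithful, so no $f_i$ is constant in one of its
parents. Since $p>0$ and $\partial_jf_i$ is continuous, $C_j>0$ for every
non-leaf. Only this non-constancy is used below, and only to exclude ties.

\subsection{Topological Ordering}

Number the nodes so that parents precede their children. Then $x_i$ is a
function of $\epsilon_1,\dots,\epsilon_i$, and the last node $x_d$ is a leaf,
that is, a node without children. Write $\E_i$ for the average over
$\epsilon_i$ with the other noises fixed. By Fubini's theorem,
$\E=\E_1\E_2\cdots\E_d$.

\section{Leaf Identification by Shifting a Variable}

\subsection{Leaf Nodes Discrimination}

\begin{assumption}[\cite{caps}]\label{as}
At least one of the following holds, where $\sigma_{\min}=\min_i\sigma_i$.

(i) \textbf{Non-decreasing variance.} For some topological ordering, which we
take as the numbering, $\sigma_1\le\dots\le\sigma_d$.

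(ii) \textbf{Non-weak causal effect.} Every non-leaf $x_j$ satisfies
$C_j\ge 1/\sigma_{\min}^2-1/\sigma_j^2$.
\end{assumption}

\begin{theorem}\label{thm}
Under Assumption~\ref{as},
\[
j=\arg\max\Big(\operatorname{diag}\E\Big[\frac{\partial s(x)}{\partial x}\Big]\Big)
\quad\Longrightarrow\quad x_j\text{ is a leaf}.
\]
Precisely, the maximum is always attained at a leaf, so a unique maximizer is a
leaf. A non-leaf $x_j$ can tie for the maximum only if (i) fails and (ii) is an
equality at $j$.
\end{theorem}

\begin{proof}
Fix $j$ and replace $x$ by $x+te_j$, where $e_j$ is the $j$-th unit vector. The
residual $x_i-f_i(x)$ changes from $\epsilon_i$ to $\epsilon_i+b_i(t)$, where
\[
b_j(t)=t,\qquad b_i(t)=f_i(x)-f_i(x+te_j)\quad(i\ne j).
\]
The bias $b_i$ vanishes at $t=0$ and involves only the noises before
$\epsilon_i$. Therefore
\begin{equation}\label{eq:bv}
\E_i\big[(\epsilon_i+b_i(t))^2\big]=\sigma_i^2+b_i(t)^2
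=\sigma_i^2+b_i'(0)^2\,t^2+o(t^2).
\end{equation}
By Eq.~\ref{eq:logp}, $-\partial_js_j(x)$ is the Taylor coefficient of $t^2$ in
$\sum_i(\epsilon_i+b_i(t))^2/\sigma_i^2$. The $i$-th summand is a quadratic
polynomial in $\epsilon_i$, so taking its coefficient commutes with $\E_i$.
That coefficient is unchanged by $\E_d,\dots,\E_{i+1}$ and is nonnegative after
$\E_i$, so we may integrate term by term:
\begin{equation}\label{eq:info}
I_j=\sum_{i=1}^d\frac{\E[b_i'(0)^2]}{\sigma_i^2}=\frac1{\sigma_j^2}+C_j .
\end{equation}
Now compare a non-leaf $x_j$ with the leaf $x_d$:
\[
I_j-I_d=C_j-\Big(\frac1{\sigma_d^2}-\frac1{\sigma_j^2}\Big)\ge0,
\]
because the bracket is at most $0$ under (i) and at most $C_j$ under (ii). The
inequality is strict under (i), as $C_j>0$, and whenever (ii) is strict at $j$.
Since the diagonal entries are $-I_1,\dots,-I_d$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor}
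Under (i), repeatedly removing any maximizer, and recomputing the criterion for
the remaining variables, lists the nodes in a reverse topological ordering.
\end{corollary}

\begin{proof}
Every maximizer is a leaf. Dropping its equation leaves a model of the same
form that still satisfies (i).
\end{proof}

\subsection{Proof Complexity}

Table~\ref{tab} compares the steps of the two proofs. For~\cite{caps} it counts
the score expansion in their Eq.~2 and the full proof in their Appendix~A.2.

\begin{table}[h]
\centering
\caption{Steps from the log-density to the theorem.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Xu et al.~\cite{caps} & This paper\\
\midrule
Formula for $s_j$ & expanded over children & not needed\\
Formula for $\partial_js_j$ & three groups of terms & not needed\\
Use of independence & cancels the terms in $\partial_j^2f_i$
  & $\E(\epsilon+b)^2=\sigma^2+b^2$\\
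Nodes compared with a non-leaf & every leaf & the last node\\
Inequalities & one chain per condition & one for both\\
\bottomrule
\end{tabular}
\end{table}

Both proofs rest on the same probabilistic fact, that each noise is centered
and independent of its parents. The original is already short, so the saving is
modest in length. It comes from using that fact before differentiating, so that
the terms in $\partial_j^2f_i$ are never written down. A third route is through
the variance of the score. It needs the formula for $s_j$, the vanishing of the
cross terms in $\E[s_j^2]$, and an integration by parts to show that
$I_j=\E[s_j^2]$. The proof above needs none of these three steps.

\section{Examples}

Three linear models mark the limits of the statement. All values follow from
Eq.~\ref{eq:info}.

\medskip
\noindent\textbf{The exception for ties is necessary.} Let $x_1=\epsilon_1$ and
$x_2=x_1/\sqrt2+\epsilon_2$, with $\sigma_1^2=2$ and $\sigma_2^2=1$. Then
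$C_1=1/2$, condition (ii) holds with equality, and $I_1=I_2=1$. Thus the
non-leaf $x_1$ is a maximizer. Both variables have variance $2$, so their
centered Gaussian law is invariant under swapping them. The reversed model
therefore has the same law and also satisfies (ii). No rule based on $p$ can
find the leaf of both models.

\medskip
\noindent\textbf{The comparison cannot use an arbitrary leaf.} Let $x_1$ be
isolated, $x_2=\epsilon_2$ and $x_3=x_2+\epsilon_3$, with noise variances
$(1,4,4)$. Condition (i) holds and $(I_1,I_2,I_3)=(1,\frac12,\frac14)$, so the
non-leaf $x_2$ outranks the leaf $x_1$. The comparison of all pairs
in~\cite{caps} is valid when (i) is imposed on every topological ordering, but
can fail when it is imposed on just one. Theorem~\ref{thm} covers both
readings.

\medskip
\noindent\textbf{Condition (ii) need not survive leaf removal.} Let
$x_1=\epsilon_1$, $x_2=x_1/2+\epsilon_2$ and $x_3=x_1+x_2+\epsilon_3$, with
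noise variances $(4,1,1)$. Condition (ii) holds strictly, and
$(I_1,I_2,I_3)=(\frac32,2,1)$ selects the leaf $x_3$. After its removal,
$(I_1,I_2)=(\frac12,1)$ selects the non-leaf $x_1$. Hence Corollary~\ref{cor}
does not extend to (ii) imposed on the initial graph alone.

\section{Conclusion}

The leaf criterion of CaPS follows from the bias--variance identity for each
residual and a comparison with the last node. The argument treats linear and
nonlinear relations alike and covers both sufficient conditions at once. Every
maximizer is a leaf, except possibly at equality in condition (ii), where the
leaf itself can be unidentifiable.

\end{document}
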